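\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal Stopping with Quadratic Costs:\\ Radial Thresholds for Every Random Walk\\ and Every L\'evy Process in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent\textbf{Abstract:} We study optimal stopping of random walks and L\'evy processes in $\R^d$ with running reward $r^2-|x|^2$, with or without discounting and on any time horizon. No symmetry, regularity or moment condition is imposed on the increments. We prove that for every unit vector $e$ the value function is non-increasing in direction $e$ on the half-space $\{e\cdot x\geq r\}$. The continuation region is therefore star-shaped. The threshold on each ray lies between $r$ and $2r$, depends continuously on the ray, and is locally Lipschitz where it exceeds $r$. For non-constant random walks with infinite horizon and constant discount factor it is the only root on the ray of a ladder function. The proof rests on an inequality between the occupation measures of ascending and descending ladder cycles. Examples show that the radii and the half-spaces are sharp, that the region need not be convex, and that star-shapedness can fail for other convex costs.}

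{\small \textbf{Keywords:} Multidimensional optimal stopping; Random walks; L\'evy processes; Running costs; Ladder times; Star-shaped continuation region.}

{\small \textbf{Subject Classifications:} 60G40; 62L15; 60G50; 60G51.}

\section{INTRODUCTION}

For one-sided stopping problems on the line, the form of the solution can often be read off from the pay-off alone. Threshold rules are optimal for general random walks in the parking problem \cite{WLK}, for increasing log-concave rewards \cite{LY,CI19}, and for concave increasing pay-offs with increasing running costs \cite{CS}. In the last work, Christensen and Sohr cut the path at its ladder times and obtain the threshold as the root of the mean gain per unit time over one ladder cycle. They note in \cite[Remark 2.8]{CS} that the ladder times of $l(Y_n)$, for a suitable function $l$ of the state $Y_n$, should reach further, but they find such a function only in essentially one-sided cases.

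Outside the one-sided case, the available results depend on the process. For two-sided problems there are verification theorems \cite{CST,MO}, and in several dimensions one can treat the monotone case \cite{CI20}. The basic multidimensional example is the quadratic one, which arises in price setting with menu costs and in estimation with costly transmissions. Here the shape of the continuation region has been found under symmetry assumptions: for isotropic Brownian motion \cite{AL}, and for symmetric unimodal noise \cite{LM,NBTV}. In \cite{CCMS} it is shown to be star-shaped for Brownian motion without drift and a discounted quadratic reward. With a drift or a general jump law, the rearrangement and scaling arguments behind such results are not available. A jump may also make a distant state more attractive than a near one, so it is not clear that the region is connected.

The aim of this article is to show that no assumption on the law of the increments is needed. For the running reward $r^2-|x|^2$ and every random walk or L\'evy process in $\R^d$, the value function is non-increasing in direction $e$ on $\{e\cdot x\ge r\}$, for each unit vector $e$ (Theorems \ref{discrete} and \ref{continuous}). The continuation region is
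\[
\{t\theta:\ |\theta|=1,\ 0\le t<R(\theta)\},\qquad r\le R\le 2r,
\]
where $R$ is continuous and, on $\{R>r\}$, satisfies a local Lipschitz estimate that depends neither on the process nor on the dimension (Theorem \ref{shape}). For the Laplacian, monotonicity beyond a supporting hyperplane is the familiar outcome of the moving plane method of Aleksandrov and Serrin \cite{Ser}; see \cite{GS} for obstacle problems. That method needs a generator that is invariant under the reflection. Here the process may be one-sided, degenerate or confined to a lattice. The results describe the shape of the solution and do not give $R$ in closed form.

Our main tool is the following estimate. Under the optimal rule started at $x$ with $e\cdot x>r$, the mean position of the process in direction $e$ is at least the midpoint of $e\cdot x$ and $-r$. To prove it we use the ladder decomposition of \cite{CS} twice. The descending ladder cycles bound how far the optimal rule can follow the process downwards. A strengthened form of the subadditivity of renewal measures then compares the ascending cycles with the descending ones. This is done in Section 2. Section 3 passes to continuous time by discretization, and Section 4 contains the geometric consequences, applications and counterexamples.

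\section{DISCRETE STOPPING PROBLEM}

Let $(\F_n)_{n\ge0}$ be a filtration with trivial $\F_0$, and let $(W_n)_{n\ge0}$ be an adapted process in $\R^d$ with $W_0=0$.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The increments $W_{n+1}-W_n$ are identically distributed, and $W_{n+1}-W_n$ is independent of $\F_n$.
\item The discount factors $(\beta_n)_{n\ge0}$ are adapted, and $1=\beta_0\ge\beta_1\ge\dots\ge0$.
\end{enumerate}
\end{assumption}

For $c\in\R$ and $x\in\R^d$ we write $Y_n=x+W_n$ and
\begin{equation}\label{problem}
V_c(x):=\sup_\tau\E\sum_{n<\tau}\beta_n\big(c-|Y_n|^2\big)\in[0,\infty],
\end{equation}
where $\tau$ runs through the bounded stopping times and $|\cdot|$ is the Euclidean norm. Each expectation exists in $[-\infty,\infty)$. The factors $\beta_n$ do not depend on $x$ or $c$. The choices $\beta_n=1$, $\beta_n=\beta^n$ and $\beta_n=\beta^n\one_{\{n<N\}}$ give the undiscounted, the discounted and the finite horizon problem. Random factors will be used in Section 3. Problems with a terminal pay-off are reduced to \eqref{problem} in Corollary \ref{LQ}.

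\subsection{Ladder Cycles on the Line}

Throughout this subsection, $(S_n)$ is a real random walk as in Assumption \ref{ass}(i), with $S_0=0$ and generic increment $\xi$. In the three lemmas we assume $\Pro(\xi=0)<1$, so that $S$ a.s.\ leaves every bounded interval.

\begin{defn}
A \emph{weight sequence} is an adapted sequence $1\ge\omega_0\ge\omega_1\ge\dots\ge0$ that vanishes from some deterministic time on. A finite measure $u$ on $\R$ has \emph{source} $b$ if
\begin{equation}\label{source}
\int g(x)\,u(dx)\le\int\E g(x+\xi)\,u(dx)
\end{equation}
for all measurable $g\ge0$ with $g(b)=0$.
\end{defn}

The first lemma splits a weighted occupation measure into ladder cycles. Each cycle has its source at one end of its range.

\begin{lemma}\label{ladder}
Let $\omega$ be a weight sequence, $z\in\R$, $Z_j=z+S_j$ and $n\ge0$. There are $\F_k$-measurable random finite measures $u_k$, $k\ge n$, such that
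\begin{equation}\label{decomp}
\E\Big(\sum_{j\ge n}\omega_jg(Z_j)\,\Big|\,\F_n\Big)=\E\Big(\sum_{k\ge n}\int g\,du_k\,\Big|\,\F_n\Big)
\end{equation}
for all measurable $g$ that are bounded below. Almost surely, $u_k$ has source $Z_k$, is carried by $(-\infty,Z_k]$, and vanishes unless $Z_k\ge Z_n$.

Likewise, \eqref{decomp} holds with measures $v_k$ that have source $Z_k$, are carried by $[Z_k,\infty)$, and vanish unless $Z_k\le Z_n$.
\end{lemma}

\begin{proof}
For $n\le k\le j$ let $A_{k,j}$ be the event that $k$ is the first index at which $\max_{n\le i\le j}S_i$ is attained. Put $\omega_{k,j}=\omega_j\one_{A_{k,j}}$. Then $\sum_{k=n}^j\omega_{k,j}=\omega_j$, and for fixed $k$ the sequence $(\omega_{k,j})_{j\ge k}$ is adapted and non-increasing. Let $u_k$ be a regular version of
\[
u_k(B)=\E\Big(\sum_{j\ge k}\omega_{k,j}\one_B(Z_j)\,\Big|\,\F_k\Big).
\]
All claims except the one on the source are immediate. From $\omega_{k,j+1}\le\omega_{k,j}$ and the independence of the increments we get
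\begin{align*}
u_k(B)&\le\one_B(Z_k)+\E\Big(\sum_{j\ge k}\omega_{k,j}\one_B(Z_{j+1})\,\Big|\,\F_k\Big)\\
&=\one_B(Z_k)+\int\Pro(x+\xi\in B)\,u_k(dx).
\end{align*}
Outside one null set this holds for all $B$ in a countable generating algebra, hence for all Borel sets. This gives \eqref{source} with $b=Z_k$. For the second statement apply the first to $-Z$.
\end{proof}

For $a=-\infty$, the next lemma is a version of the classical subadditivity of renewal measures. For finite $a$ it also records what is lost because the walk moves upwards before it comes down.

\begin{lemma}\label{shift}
Let $-\infty\le a\le b<\infty$, and let $u$ have source $b$ and be carried by $[a,b]\cap\R$. For $y>0$ put
\[
\rho=\inf\{n:S_n\le-y\},\quad M_n=\max_{k\le n}S_k,\quad p_y(x)=\Pro(\rho<\infty,\ x-y-M_\rho\ge a).
\]
Then for every bounded non-decreasing $F\ge0$,
\[
\int_{(-\infty,b-y]}F(x+y)\,u(dx)\le\int F(x)\,p_y(x)\,u(dx).
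\]
\end{lemma}

\begin{proof}
Consider the random functions
\[
g_n(x)=F(x+S_n+y)\,\one_{\{x+S_n+y\le b\}}\,\one_{\{x+S_n-M_n\ge a\}}
\]
and the bounded process $I_n=\int g_n\,du$. The left side of the assertion is $I_0$. Since $S_{n+1}-M_{n+1}=\min(S_{n+1}-M_n,0)$, we have
\[
g_{n+1}(x)=g_n(x+S_{n+1}-S_n)\,\one_{\{x\ge a\}},
\]
and the last indicator equals one $u$-a.e. For $n<\rho$ we have $S_n+y>0$, so $g_n(b)=0$. Hence \eqref{source} gives $\E(I_{n+1}|\F_n)\ge I_n$ on $\{n<\rho\}$.

Let $K>0$, and let $\sigma\le\rho$ be the a.s.\ finite exit time of $S$ from $(-y,K]$. Optional stopping gives $I_0\le\E I_\sigma$. If $S_\sigma>K$, then $I_\sigma\le\|F\|_\infty\,u((-\infty,b-K])$. Otherwise $\sigma=\rho$ and $S_\rho\le-y$, so that
\[
g_\rho(x)\le F(x)\,\one_{\{x-y-M_\rho\ge a\}}.
\]
Take expectations and let $K\to\infty$.
\end{proof}

\begin{lemma}\label{moments}
Let $u$ have source $b\ge0$ and be carried by $(-\infty,b]$.
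\begin{enumerate}[(a)]
\item We have $\int x^2\,u(dx)\ge\frac{b^2}{4}\,u(\R)$.
\item Let $0<r<b$ and $-\infty<a<b$. Suppose that $u$ is carried by $[a,b]$, and that some probability measure $v$ with source $a$ is carried by $[a,\infty)$ and satisfies $\int w^2\,v(dw)\le r^2$. Then
\[
\int x\,u(dx)\ge\frac{b-r}{2}\,u(\R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use Lemma \ref{shift} with $a=-\infty$, $p_y\le1$ and $F(x)=(\min(x,b)+\frac b2-y)^+$. Integration over $y>0$ gives
\[
\int(b-x)\big(x+\tfrac b2\big)^+u(dx)\le\frac12\int\Big(\big(x+\tfrac b2\big)^+\Big)^2u(dx),
\]
that is, $\int(x+\frac b2)^+(x-\frac b2)\,u(dx)\ge0$. The integrand is at most $x^2-b^2/4$.

(b) Let $G(x)=v((-\infty,x])$. For $x\ge a$ we may apply \eqref{source} to $v$ and $\one_{(x,\infty)}$, which gives
\[
G(x)\ge\E G(x-\xi),\qquad x\ge a.
\]
So for $x\in\R$ and $y>0$ the process $G(x-y-S_n)$, stopped when its argument first falls below $a$, is a non-negative supermartingale. On the event that defines $p_y(x)$ it is not stopped up to time $\rho$, and its value at $\rho$ is at least $G(x)$. Therefore
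\[
G(x-y)\ge G(x)\,p_y(x).
\]
Together with Lemma \ref{shift} for $F=G$, this eliminates the law of the walk:
\begin{equation}\label{reflection}
\int_{[a,b-y]}G(x+y)\,u(dx)\le\int G(x-y)\,u(dx)\qquad\text{for all }y>0.
\end{equation}
Multiply \eqref{reflection} by $y$ and integrate over $y>0$. Since $G$ vanishes below $a$, the result is
\[
\int\!\!\int_x^b(t-x)G(t)\,dt\,u(dx)\le\int\!\!\int_a^x(x-t)G(t)\,dt\,u(dx),
\]
or equivalently
\begin{equation}\label{bary}
\int x\,u(dx)\int_a^bG(t)\,dt\ \ge\ u(\R)\int_a^bt\,G(t)\,dt.
\end{equation}
Here $\int_a^bG>0$, because $\int w^2\,v(dw)<b^2$. Finally, Fubini's theorem yields
\begin{align*}
\int_a^b(2t-b+r)G(t)\,dt&=\int(b-w)^+(w+r)\,v(dw)\ge\int(b-w)(w+r)\,v(dw)\\
&=\int(r^2-w^2)\,v(dw)+(b-r)\int(w+r)\,v(dw)\ge0.
\end{align*}
In the last step we used $\int w\,v(dw)\ge-r$, which follows from the Cauchy--Schwarz inequality. Inserting this into \eqref{bary} proves the claim.
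\end{proof}

We can now prove the midpoint estimate. Its hypothesis says only that the expected remaining reward is never negative. Unlike optimality, this property is preserved when a multidimensional problem is projected to a line.

\begin{proposition}\label{midpoint}
Let $S$ be any real random walk as in Assumption \ref{ass}(i), let $\omega$ be a weight sequence, and put $Z_n=z+S_n$.
\begin{enumerate}[(a)]
\item We have $\E\sum_n\omega_nZ_n^2\ge\frac{z^2}{4}\,\E\sum_n\omega_n$.
\item Let $z>r>0$ and suppose that
\begin{equation}\label{nonneg}
\E\Big(\sum_{j\ge n}\omega_j(r^2-Z_j^2)\,\Big|\,\F_n\Big)\ge0\quad\text{a.s.\ for all }n\ge0.
\end{equation}
Then $\E\sum_n\omega_nZ_n\ge\frac{z-r}{2}\,\E\sum_n\omega_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both claims are obvious if $\xi=0$ a.s., so we exclude this case. For (a) we may assume $z\ge0$ by symmetry. Then we apply Lemma \ref{moments}(a) to the measures $u_k$ of Lemma \ref{ladder} with $n=0$.

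For (b), let $\mathcal A$ be the set of all $a'\in\R$ for which some probability measure with source $a'$ is carried by $[a',\infty)$ and has second moment at most $r^2$. The point mass at $-r$ shows that $-r\in\mathcal A$. The mirror image of Lemma \ref{moments}(a) shows that $\mathcal A\subseteq[-2r,\infty)$. Thus $a:=\inf\mathcal A$ lies in $[-2r,-r]$.

We first claim that
\begin{equation}\label{barrier}
\omega_n=0\quad\text{a.s.\ on }\{Z_n<a\}.
\end{equation}
Take the measures $v_k$, $k\ge n$, of Lemma \ref{ladder}. On $\{Z_n<a\}$ every non-zero $v_k$ has source $Z_k<a$, so $\int(x^2-r^2)\,v_k(dx)>0$ by the definition of $a$. By \eqref{decomp} and \eqref{nonneg}, the sum of these integrals has non-positive conditional expectation given $\F_n$. Hence all $v_k$ vanish a.s.\ on $\{Z_n<a\}$. Now \eqref{decomp} with $g=1$ gives \eqref{barrier}.

Next fix $r'\in(r,z)$. Choose $a'\in\mathcal A$ with $a'-a\le r'-r$ and translate the corresponding measure by $a-a'$. By Minkowski's inequality we obtain a probability measure with source $a$ that is carried by $[a,\infty)$ and has second moment at most $r'^2$.

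Finally take the measures $u_k$ of Lemma \ref{ladder} with $n=0$. By \eqref{barrier} and \eqref{decomp} they a.s.\ give no mass to $(-\infty,a)$. So every non-zero $u_k$ has source $Z_k\ge z>r'$ and is carried by $[a,Z_k]$. Lemma \ref{moments}(b) gives
\[
\int x\,u_k(dx)\ge\frac{z-r'}{2}\,u_k(\R).
\]
Sum over $k$, use \eqref{decomp} with $g(x)=\max(x,a)$ and with $g=1$, and let $r'\downarrow r$.
\end{proof}

\subsection{Monotonicity of the Value Function}

\begin{thm}\label{discrete}
Suppose Assumption \ref{ass} holds. Let $r>0$ and let $e\in\R^d$ be a unit vector.
\begin{enumerate}[(a)]
\item If $|x|\ge2r$, then $V_{r^2}(x)=0$.
\item If $e\cdot x>r$, $s\ge0$ and $c=r^2-s(e\cdot x-r-s)$, then $V_c(x-se)\ge V_{r^2}(x)$.
\item On the half-space $\{e\cdot x\ge r\}$, the function $V_{r^2}$ is non-increasing in direction $e$.
\end{enumerate}
\end{thm}

\begin{proof}
For every unit vector $e$, the process $S_n=e\cdot W_n$ is a real random walk, and $Z_n=e\cdot Y_n$ satisfies $Z_n^2\le|Y_n|^2$. For every bounded stopping time $\tau$, the sequence $\beta_n\one_{\{n<\tau\}}$ is a weight sequence. So (a) follows from Proposition \ref{midpoint}(a), used in the direction $x/|x|$.

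For (b), fix $N$ and define by backward induction
\[
U_N=0,\qquad U_n=\Big(\beta_n(r^2-|Y_n|^2)+\E(U_{n+1}|\F_n)\Big)^+.
\]
These variables lie in $[0,Nr^2]$. Let $\tau^*=\min\{n:U_n=0\}$ and $\omega_n=\beta_n\one_{\{n<\tau^*\}}$. For $n<N$ we have
\[
\beta_n(r^2-|Y_n|^2)\le U_n-\E(U_{n+1}|\F_n),
\]
with equality on $\{n<\tau^*\}$. Summation shows that $U_0$ is the supremum in \eqref{problem} over $\tau\le N$, and that
\[
\E\Big(\sum_{j\ge n}\omega_j(r^2-|Y_j|^2)\,\Big|\,\F_n\Big)=U_n\one_{\{n<\tau^*\}}\ge0,\qquad n\le N.
\]
Because $Z_j^2\le|Y_j|^2$, condition \eqref{nonneg} holds with $z=e\cdot x$.

Now use the same stopping time $\tau^*$ for the starting point $x-se$. By the choice of $c$,
\[
c-|Y_n-se|^2=r^2-|Y_n|^2+s\,(2Z_n-z+r).
\]
Proposition \ref{midpoint}(b) therefore gives
\[
V_c(x-se)\ge U_0+s\,\E\sum_n\omega_n(2Z_n-z+r)\ge U_0.
\]
As $N\to\infty$, the right side increases to $V_{r^2}(x)$. This proves (b).

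If $0<s\le e\cdot x-r$, then $c\le r^2$. Hence $V_{r^2}(x-se)\ge V_c(x-se)\ge V_{r^2}(x)$, which is (c).
\end{proof}

\begin{remark}
Part (c) is stable under perturbations of the cost. Replace $|y|^2$ by $|y|^2+\varphi(y)$, where $\varphi\ge0$ is Lipschitz with constant $L$. Condition \eqref{nonneg} still holds for the optimal rule, and the shift by $-se$ changes $\varphi$ by at most $Ls$. The proof above then shows that the value function is non-increasing in direction $e$ on $\{e\cdot x\ge r+L\}$.
\end{remark}

\section{CONTINUOUS PROBLEM}

Let $X$ be a L\'evy process in $\R^d$ with $X_0=0$, and let $(\F_t)$ be its usual augmented filtration. Fix a discount rate $q\ge0$ and a horizon $T\in(0,\infty]$. In this section
\begin{equation}\label{cproblem}
V_c(x):=\sup_\tau\E\int_0^\tau\exp(-qt)\big(c-|x+X_t|^2\big)\,dt,
\end{equation}
where $\tau$ runs through the bounded stopping times with $\tau\le T$. As in \cite[Section 4]{CS}, we approximate by problems on a time grid. A random horizon takes the place of integrability conditions.

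\begin{thm}\label{continuous}
Statements (a), (b) and (c) of Theorem \ref{discrete} hold for \eqref{cproblem}, for every L\'evy process $X$ in $\R^d$, every $q\ge0$ and every $T\in(0,\infty]$.
\end{thm}

\begin{proof}
The three statements are preserved when all functions $V_c$ are multiplied by the same positive constant, and under limits that are pointwise in $(c,x)$. For $N\ge1$ let
\[
\zeta_N=T\wedge N\wedge\inf\{t:|X_t|>N\},\qquad g_t=\exp(-qt)\big(c-|x+X_t|^2\big)\one_{\{t<\zeta_N\}},
\]
and $V_c^N(x)=\sup_\tau\E\int_0^\tau g_t\,dt$, the supremum being over all bounded stopping times. We have $\zeta_N>0$ and $\zeta_N\uparrow T$. Monotone convergence, applied separately to the constant and the quadratic term, gives $V_c^N(x)\uparrow V_c(x)$.

Fix $N$ and $\delta>0$. The walk $W_n=X_{n\delta}$ and the factors $\beta_n=\exp(-qn\delta)\one_{\{n\delta<\zeta_N\}}$ satisfy Assumption \ref{ass} for the filtration $(\F_{n\delta})$. Let $V_c^{N,\delta}$ be the corresponding value \eqref{problem}. If $\sigma$ is a stopping time for $(\F_{n\delta})$, then $\delta\sigma$ is one for $(\F_t)$. If $\tau$ is a stopping time for $(\F_t)$, then $\lceil\tau/\delta\rceil$ is one for $(\F_{n\delta})$. Consequently
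\[
\big|\delta V_c^{N,\delta}(x)-V_c^N(x)\big|\le\E\int_0^\infty\big|g_t-g_{\delta\lfloor t/\delta\rfloor}\big|\,dt+\delta\|g\|_\infty.
\]
The process $g$ is c\`adl\`ag, is bounded by $|c|+(|x|+N)^2$, and vanishes for $t\ge N$. So the right side tends to zero as $\delta\to0$, and the claim follows from Theorem \ref{discrete}.
\end{proof}

\section{THE OPTIMAL THRESHOLDS}

We now treat \eqref{problem} and \eqref{cproblem} together. For $r>0$ the continuation region is
\[
C:=\{x\in\R^d: V_{r^2}(x)>0\}.
\]
In a problem with constant discounting and finite horizon, the region at a later time is the set $C$ for the remaining horizon, so what follows applies at each time before the horizon.

Let $\mathcal M$ be the set of non-zero discounted occupation measures
\[
\E\sum_{n<\tau}\beta_n\one_{\{W_n\in\,\cdot\,\}}\qquad\text{or}\qquad\E\int_0^\tau\exp(-qt)\one_{\{X_t\in\,\cdot\,\}}\,dt
\]
of admissible stopping times, each normalized to have mass one. Define
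\[
l(x):=\inf_{\mu\in\mathcal M}\Big(\int|x+w|^2\,\mu(dw)\Big)^{1/2}.
\]
Up to its sign, $l^2$ is the index of Gittins \cite{Git}. Directly from the definitions,
\begin{equation}\label{index}
V_c(x)>0\iff l(x)^2<c.
\end{equation}

\begin{thm}\label{shape}
Consider \eqref{problem} under Assumption \ref{ass}, or \eqref{cproblem} for any L\'evy process.
\begin{enumerate}[(a)]
\item The function $l$ is $1$-Lipschitz, satisfies $|x|/2\le l(x)\le|x|$, and is strictly increasing along every ray from the origin.
\item For each unit vector $\theta$ let $R(\theta)$ be the unique $t>0$ with $l(t\theta)=r$. Then $R$ is continuous, $r\le R\le2r$, and
\[
C=\{t\theta:\ |\theta|=1,\ 0\le t<R(\theta)\}.
\]
\item For all unit vectors $\theta,\theta'$,
\[
\big(\min(R(\theta),R(\theta'))-r\big)\,|R(\theta)-R(\theta')|\le6r^2\,|\theta-\theta'|.
\]
In particular, $R$ is locally Lipschitz on $\{R>r\}$.
\end{enumerate}
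\end{thm}

\begin{proof}
(a) Taking $\tau=1$, or in continuous time truncated exit times from small balls, gives $l(x)\le|x|$. Minkowski's inequality gives the Lipschitz property. The bound $l(x)\ge|x|/2$ follows from \eqref{index} and statement (a) of Theorems \ref{discrete} and \ref{continuous}.

Suppose $e\cdot x>l(x)$ and $s\ge0$. Apply statement (b) of these theorems with a radius in $(l(x),e\cdot x)$, use \eqref{index}, and let the radius decrease to $l(x)$. We get
\[
l(x-se)^2\le l(x)^2-s\,\big(e\cdot x-s-l(x)\big).
\]
For $x'\neq x$, choose $s=|x-x'|$ and $e=(x-x')/s$. Then $e\cdot x-s=e\cdot x'$, and so
\begin{equation}\label{cone}
x'\cdot(x-x')>l(x)\,|x-x'|\quad\Longrightarrow\quad l(x')<l(x).
\end{equation}
Now let $x\ne0$ and $x'=\lambda x$ with $0\le\lambda<1$. If $|x'|>l(x)$, then $l(x')<l(x)$ by \eqref{cone}. If $|x'|\le l(x)$, then $l(x')\le|x'|\le l(x)$. Hence $l(\lambda x)\le l(x)$, with equality for at most one $\lambda<1$. So $l$ is non-decreasing along the ray and is not constant on any segment of it.

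(b) By \eqref{index}, $C=\{l<r\}$. The formula for $C$ and the bounds on $R$ now follow from (a). If $\theta_n\to\theta$, then every limit point $t$ of the bounded sequence $R(\theta_n)$ satisfies $l(t\theta)=r$. So $R$ is continuous.

(c) Write $R=R(\theta)\ge R'=R(\theta')$ and $\kappa=|\theta-\theta'|\le2$. The points $x=R\theta$ and $x'=R'\theta'$ satisfy $l(x)=l(x')=r$. Thus \eqref{cone} forces
\[
R'(R-R')-\tfrac12RR'\kappa^2=x'\cdot(x-x')\le r|x-x'|\le r\,(R-R'+R'\kappa).
\]
It follows that $(R'-r)(R-R')\le2r^2\kappa+2r^2\kappa^2\le6r^2\kappa$.
\end{proof}

\subsection{Thresholds as Roots of a Ladder Function}

In this subsection $\beta_n=\beta^n$ with $0<\beta\le1$, and $\Pro(W_1=0)<1$. Following \cite[Remark 2.8]{CS}, we form the ladder time of $l(Y_n)$ and the mean gain over one cycle,
\[
\tau^+=\inf\{n:l(Y_n)>l(x)\},\qquad f(x)=\frac{\E\sum_{n<\tau^+}\beta^n(r^2-|Y_n|^2)}{\E\sum_{n<\tau^+}\beta^n}.
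\]
That an index is attained at its own ladder time is classical, see \cite{Git,BEK}; we include the short argument. What Theorem \ref{shape} adds is the monotonicity of $f$, which is a hypothesis of the general theorem in \cite{CS}.

\begin{corollary}\label{root}
We have $f=r^2-l^2$. On the ray in direction $\theta$, the function $f$ is continuous and strictly decreasing, and its only root is $R(\theta)\theta$. The first exit time of $Y$ from $C$ is integrable and is optimal among all integrable stopping times.
\end{corollary}

\begin{proof}
The mean exit time of $Y$ from a bounded set is bounded uniformly in the starting point. The smallest optimal rule for a finite horizon stops no later than the first zero of $V_c(Y_n)$, and $\{V_c>0\}$ is bounded. So $V_c$ is bounded. Letting the horizon tend to infinity in the backward induction gives
\begin{equation}\label{bellman}
V_c=Q_c^+,\qquad Q_c(x):=c-|x|^2+\beta\,\E V_c(x+W_1).
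\end{equation}
The map $c\mapsto Q_c(x)$ is finite and convex, hence continuous. By \eqref{index}, it follows that $V_c=Q_c$ on $\{l^2\le c\}$ and $V_c=0$ on $\{l^2\ge c\}$. If $\tau$ is the exit time from $\{l^2<c\}$ or from $\{l^2\le c\}$, optional stopping therefore gives
\[
V_c(x)=\E\sum_{n<\tau}\beta^n(c-|Y_n|^2).
\]
For $c=l(x)^2$ the left side is zero, and so $f(x)=r^2-l(x)^2$. For $c=r^2$ we see that the exit time from $C$ attains $V_{r^2}$. By truncation and monotone convergence, no integrable stopping time does better. The rest is Theorem \ref{shape}.
\end{proof}

\subsection{Special Cases: Quadratic Pay-offs and Fixed Costs}

Let $\gamma$ and $h$ be polynomials of degree at most two on $\R^d$, and let $Y$ be a random walk or a L\'evy process with finite second moments. Over bounded stopping times, with or without a fixed horizon, we maximize
\[
\E\Big(\beta^\tau\gamma(Y_\tau)-\sum_{i=1}^\tau\beta^ih(Y_i)\Big)\quad\text{or}\quad\E\Big(\exp(-q\tau)\gamma(Y_\tau)-\int_0^\tau\exp(-qt)h(Y_t)\,dt\Big),
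\]
where $0<\beta\le1$ and $q\ge0$. The continuation region is the set where the value exceeds $\gamma$. The myopic rule continues on $\{g>0\}$, where
\[
g(x)=\beta\,\E(\gamma-h)(x+W_1)-\gamma(x)\qquad\text{or}\qquad g=A\gamma-q\gamma-h,
\]
and $A$ is the generator of the L\'evy process.

\begin{corollary}\label{LQ}
Assume that $(1-\beta)\gamma+\beta h$, respectively $q\gamma+h$, is strictly convex, and that $\mathcal E=\{g>0\}$ is not empty. Then $\mathcal E$ is an ellipsoid. The continuation region is star-shaped about its centre $x_0$, has a continuous radial function, contains $\mathcal E$, and is contained in $x_0+2(\mathcal E-x_0)$.
\end{corollary}

\begin{proof}
By Dynkin's formula, the expected pay-off is $\gamma(Y_0)$ plus the expected discounted sum or integral of $g(Y)$ before $\tau$. The quadratic part of $-g$ is that of the strictly convex polynomial in the hypothesis. Hence $g(x)=r^2-|B(x-x_0)|^2$ with $r>0$ and an invertible matrix $B$. The process $B(Y-x_0)$ is again a random walk or a L\'evy process, so Theorem \ref{shape} applies.
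\end{proof}

With $h=0$, $q>0$ and a positive definite form $\gamma$, this extends the star-shapedness found in \cite{CCMS} from Brownian motion to all square integrable L\'evy processes.

Next consider the menu cost problem with several products in discrete time; compare \cite{AL} for the Brownian model. In each period a controller may pay $k>0$ to move the state to any point, then pays the squared norm of the state, and then the walk takes a step. Costs are discounted by $\beta\in(0,1)$. The minimal cost $J$ is at most $k/(1-\beta)$ and solves
\[
J(x)=\min\big\{J^*,\ |x|^2+\beta\,\E J(x+W_1)\big\},\quad J^*=k+\inf_y\big(|y|^2+\beta\,\E J(y+W_1)\big).
\]

\begin{corollary}
For every law of $W_1$ on $\R^d$, the inaction region $\{J<J^*\}$ is the star-shaped set $C$ of Theorem \ref{shape} with $r^2=(1-\beta)J^*$.
\end{corollary}

\begin{proof}
Both $J^*-J$ and $V_{r^2}$ are bounded solutions of \eqref{bellman} with $c=r^2$. Since $\beta<1$, this equation has only one bounded solution.
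\end{proof}

\subsection{Discussion of the Assumptions}

All examples below are deterministic and undiscounted, with infinite horizon.

\medskip\noindent\emph{The radii and the half-spaces are sharp.} Let $X_t=-te$. Then $V_{r^2}(se)=0$ for $s\le-r$, and
\[
V_{r^2}(se)=\Big(\int_{-r}^s(r^2-z^2)\,dz\Big)^+,\qquad s\ge-r.
\]
So $R(-e)=r$ and $R(e)=2r$. Moreover $V_{r^2}(se)$ is strictly increasing for $|s|\le r$. Hence the half-space $\{e\cdot x\ge r\}$ cannot be replaced by a larger one.

\medskip\noindent\emph{The region need not be convex or smooth.} Let $d=2$, $r=1$ and $W_n=nw$ with $w=(-8/5,0)$. We have
\[
\frac1n\sum_{j<n}|x+jw|^2=\Big|x+\frac{n-1}{2}\,w\Big|^2+\frac{n^2-1}{12}\,|w|^2,
\]
which exceeds $1$ for $n\ge3$. Thus $C$ is the union of the open unit disc and the open disc with centre $(4/5,0)$ and radius $3/5$. It has inward corners at $(4/5,\pm3/5)$.

\medskip\noindent\emph{The increments must have a common law.} Let $d=1$ and $r=1$, let the first step be $-3$, and let all later steps be $0$. Then $C=(-1,1)\cup(2,4)$.

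\medskip\noindent\emph{Convexity of the cost is not enough.} On the line let the running reward be $1-x^2$ for $x\ge0$ and $1-9x^2$ for $x\le0$, and let every step be $-7/5$. From $x=1$ no reward is positive. From $x=5/4$ the first two rewards add up to $0.235$. So the continuation region contains $0$ and $5/4$, but not $1$.

Symmetry of the cost does not repair this in the plane. Take the reward $5.34-|x_1|-|x_2|$ and steps $(-5,-2)$. From $x=(5,4)$ the first three partial sums of rewards are $-3.66$, $-0.32$ and $0.02$. From $0.98\,x$ they are $-3.48$, $-0.16$ and $0$, and all later rewards are negative. So the continuation region contains $x$ but not $0.98\,x$, and it is not star-shaped about the origin.

\medskip
We do not determine all running costs whose continuation region is star-shaped for every random walk.

\end{document}
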